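# What Does Network-Guided Thresholding Need? A Short Proof of Its Rate under Corrected Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ge, Li, Linton, Liu and Su (2026) state an operator-norm convergence rate for their Network-Guided Thresholding estimator of a sparse residual covariance matrix. We give a short proof of that rate. One deterministic inequality controls every error except those on false links, and when the dimension is polynomial in the sample size, a union bound on degrees controls the rest. The theorem as printed is false, so we prove a corrected statement. Besides mixing, tail and factor conditions taken from their paper, we require four things: a threshold above the noise level, independent links, either polynomial dimension or a network independent of the returns, and their growth condition for exact sparsity at every sparsity index. Counterexamples show that none of the four can simply be dropped. Our bound on the number of borderline correlations follows from theirs unless the sparsity level is of smaller order than the noise. We also show that their banding bound fails, and prove a weaker replacement.

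**Keywords:** Auxiliary network information; high-dimensional covariance matrix; thresholding; banding; sparse random graphs

**JEL Classification:** C13, C58

## 1 Introduction

When $N$ assets are observed over $T$ periods and $N$ is large, their sample covariance matrix has to be regularized. Ge et al. (2026) do this with the help of an auxiliary network, such as news co-mentions. They keep the sample covariance of every linked pair and threshold the other entries. Write $\epsilon=\sqrt{\log N/T}$. Their main result, Theorem 1, bounds the operator-norm error by

$$
O_P\big(c_0(\lambda^{1-q}+\epsilon)+\sqrt{\varrho_T}\big). \tag{1}
$$

Here $\lambda$ separates large from small correlations, $(q,c_0)$ describes sparsity, and $\varrho_T$ measures the errors in the network. Their argument compares the estimator with a population oracle, bounds six error terms, introduces three further exceptional events, and then passes from correlations back to covariances. This paper asks how much of that work is needed.

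Our contributions are as follows. First, we replace the whole decomposition by one entrywise inequality on the covariance scale (Lemma 1). A missed link leaves an entry to ordinary thresholding, so missed links need no probabilistic analysis. The only term left is the sampling error on the false links.

Second, we bound that term. If $N$ is polynomial in $T$, a union bound on the degrees suffices. For larger $N$ we add a short argument on forests. This term needs care because the earlier proof applies Chebyshev's inequality to one row where the maximum over all rows is required.

Third, we show that the printed theorem is false, so it cannot be proved verbatim. We obtain (1), with no loss in the rate, after four corrections:

1. The thresholding level is $\max\{\lambda,A_*\epsilon\}$ for a constant $A_*$. This is the original estimator whenever $\lambda\ge A_*\epsilon$.
2. The links are mutually independent.
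3. Either the network is independent of the sample, or $\log N=O(\log T)$.
4. The growth condition that Ge et al. impose for $q=0$ holds for every $q$.

Section 5 gives a counterexample for the omission of each one. When $\lambda/\epsilon\to0$, a range in which the original estimator can diverge, we also need a stronger bound than theirs on the number of correlations close to $\lambda$.

**Related literature.** Covariance thresholding is due to Bickel and Levina (2008) and El Karoui (2008), and general thresholding rules to Rothman et al. (2009). Bounding an entry's error by the smaller of the entry and the threshold is a standard device; see Cai and Liu (2011), Cai and Zhou (2012), and the deterministic treatment in Wainwright (2019, Section 6.5). Lemma 1 adapts it to the network setting. Entrywise bounds for factor-model residuals come from Fan et al. (2011). We derive the version we need from the inequality of Merlevède et al. (2011).

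The false-link term is a masked sample covariance error in the sense of Levina and Vershynin (2012) and Chen et al. (2012). Their bounds concern independent observations and grow with the largest degree of the mask, a loss that (1) does not allow. Our use of forests follows the spectral analysis of sparse random graphs in Krivelevich and Sudakov (2003). Our fourth-moment step is an elementary instance of the $\Lambda(p)$ phenomenon of Bourgain (1989); see also Burstein et al. (2026). We know of no proof of (1) for this estimator other than the argument of Ge et al.

Sections 2 and 3 describe the network and the estimators. Section 4 states the results, Section 5 gives the counterexamples, and Section 6 concludes. Proofs are in the Appendix.

**Notation:** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\|X\|_s=(E|X|^s)^{1/s}$. The entrywise product is $\circ$. Both $N$ and $T$ tend to infinity, and "w.h.p." means with probability tending to one. The positive constants $c$ and $C$ do not depend on $N$ or $T$. We repeatedly use that the operator norm of a symmetric matrix is at most its largest absolute row sum.

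## 2 Covariance Matrix and Network Information

### 2.1 Latent Network Structures

Let $\Sigma=[\sigma_{ij}]$ be a covariance matrix with correlations $r_{ij}$. Fix $q\in[0,1)$, and let $\lambda\in(0,1)$ and $c_0$ depend on $N$ and $T$. With the convention $0^0=0$, the sparsity condition of Ge et al. (2026) is

$$
\max_i\#\{j:|r_{ij}|>\lambda\}\le c_0,\qquad
\max_i\sum_{j:\,|r_{ij}|\le\lambda}|r_{ij}|^q\le c_0. \tag{2}
$$

The diagonal forces $c_0\ge1$.

For banding, let $S_i$ contain the $k$ indices $j$ with the largest $|r_{ij}|$. The corresponding conditions are

$$
\max_i\sum_{j\notin S_i}|r_{ij}|\le b_0k^{-\alpha},\qquad
\max_i\sum_{j\in S_i:\ i\notin S_j}|r_{ij}|\le b_1. \tag{3}
$$

### 2.2 Observation Probability

The auxiliary network is a random symmetric 0–1 matrix $\widehat L$. For a margin $\nu\in(0,\lambda)$, suppose that

$$
P(\widehat L_{ij}=1)\le C\varrho_{0T}\quad\text{whenever } |r_{ij}|\le\lambda-\nu. \tag{4}
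$$

Define

$$
F_{ij}=\widehat L_{ij}\,I_{\{|r_{ij}|\le\lambda-\nu\}},\qquad
Q_N=\max_i\#\{j:\lambda-\nu<|r_{ij}|\le\lambda+\nu\},\qquad
\varrho_T=\epsilon N\varrho_{0T}.
$$

Thus $F$ is the graph of *false links*, and $Q_N$ counts borderline correlations. Ge et al. add a nonnegative false-negative term to $\varrho_T$. A bound with our definition therefore implies the same bound with theirs.

For banding, the network supplies sets $\widehat S_i$ of at most $k$ indices such that

$$
P(j\notin\widehat S_i)\le C\varrho_{1T}\quad\text{whenever } j\in S_i. \tag{5}
$$

## 3 Network-Guided Estimators

Returns follow the model $y_t=\beta_0+Bf_t+u_t$ with $K$ observed factors, and the target is $\Sigma=\operatorname{Cov}(u_t)$. Let $\widehat u_t$ be the least squares residuals. Put $\widehat\Sigma=[\widehat\sigma_{ij}]=T^{-1}\sum_t\widehat u_t\widehat u_t^{\intercal}$, with correlations $\widehat r_{ij}$.

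Given a thresholding rule $s_\tau$, the *Network-Guided Thresholding* estimator is

$$
\widehat\Sigma^{\mathcal T}_{ij}=
\begin{cases}
\widehat\sigma_{ij}, & \widehat L_{ij}=1,\\[2pt]
\sqrt{\widehat\sigma_{ii}\widehat\sigma_{jj}}\;s_\tau(\widehat r_{ij}), & \widehat L_{ij}=0.
\end{cases}
$$

Ge et al. take $\tau=\lambda$.

The *Network-Guided Banding* estimator is $\widehat\Sigma^{\mathcal B}=\widehat\Sigma\circ\widehat M$, where $\widehat M_{ij}=I_{\{j\in\widehat S_i,\ i\in\widehat S_j\}}$.

## 4 Main Results

**Assumption 1.**

(a) The sequence $(u_t,f_t)$ is strictly stationary, with strong mixing coefficients at most $\exp(-\phi_1t^{\phi_2})$. The vector $u_t$ is centered and independent of $f_t$. The eigenvalues of $\Sigma$ lie in a fixed interval $[\underline c,\bar c]\subset(0,\infty)$.

(b) $P(|u_{it}|>x)\le\exp(-\phi_3x^{\phi_4})$ for all $i$ and $x>0$.

(c) $\gamma^{-1}:=\phi_2^{-1}+3\phi_4^{-1}>1$ and $(\log N)^{6/\gamma-1}=o(T)$.

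**Assumption 2.** Each factor satisfies $P(|f_{lt}|>x)\le\exp\{-(x/\phi_6)^{\phi_5}\}$ for $x>0$. The smallest eigenvalue of $\operatorname{Cov}(f_t)$ is bounded away from zero. Moreover, $K=o(N)$ and $K^4(\log N)^2=o(T)$.

**Remark:** The $\phi$'s are positive constants. These conditions are taken from Section 3.3 and Assumptions 1–2 of Ge et al., with one change. They impose the growth condition in 1(c) for $q=0$ and for banding, and a weaker one for $q>0$. The form used here is that of Fan et al. (2011), on whose entrywise bound their proof relies. It holds automatically when $N$ is polynomial in $T$.

### 4.1 Network-Guided Thresholding Estimator

**Assumption 3.**

(a) $|s_\tau(x)-x|\le\tau$ for all $x$, and $s_\tau(x)=0$ for $|x|\le\tau$.

(b) Conditions (2) and (4) hold, $\varrho_T\to0$, and $Q_N=O(c_0)$.

(c) The variables $\widehat L_{ij}$, $i<j$, are mutually independent.

(d) Either $\widehat L$ is independent of the sample $(u_t,f_t)_{t\le T}$, or $\log N=O(\log T)$.

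**Remark:** Parts (c) and (d) are additions. Ge et al. assume $Q_N=O(c_0\epsilon/\lambda)$, which implies our condition whenever $\epsilon=O(\lambda)$. We do not need their conditions on false negatives, residual accuracy or factor loadings, nor the inequality $|s_\tau(x)|\le|x|$.

**Theorem 1.** *Under Assumptions 1–3 there is a constant $A_*$, depending only on the constants in Assumptions 1–2, such that the estimator with $\tau=\max\{\lambda,A_*\epsilon\}$ satisfies*

$$
\big\|\widehat\Sigma^{\mathcal T}-\Sigma\big\|
=O_P\left(c_0\Big(\lambda^{1-q}+\sqrt{\tfrac{\log N}{T}}\Big)+\sqrt{\varrho_T}\right).
$$

**Remark:** For $\lambda\ge A_*\epsilon$, the estimator and the rate are those of Ge et al. For $\lambda\asymp\epsilon^{1/(1-q)}$, the theorem gives their faster rate $c_0\epsilon+\sqrt{\varrho_T}$, but the thresholding must still be done at the noise level. Without Assumption 3(d), the proof gives the same bound plus $\epsilon\sqrt{\log N/\log T}$. Setup 3 below shows that this extra term can occur.

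### 4.2 Network-Guided Banding Estimator

**Theorem 2.** *Under Assumptions 1–2 and conditions (3) and (5),*

$$
\big\|\widehat\Sigma^{\mathcal B}-\Sigma\big\|
=O_P\big(b_0k^{-\alpha}+k\epsilon+b_1+\sqrt{N\varrho_{1T}}\big).
$$

**Remark:** Theorem 2 of Ge et al. has $(k\varrho_{1T}\min\{1,b_0k^{-\alpha}\})^{1/2}$ as its last term. Our bound is weaker, and Setup 5 shows that theirs fails. Banding sets a missed entry to zero however large it is.

## 5 Counterexamples

In all setups there is one factor with unit loadings, and the observations are independent over time. Unless stated otherwise, $f_t$ and the $u_{it}$ are independent standard normal variables, $q=0$, $c_0=1$ and $\widehat L_{ii}=1$. We use hard thresholding at $\tau=\lambda$.

- **Setup 1 (threshold below the noise).** Take $N=T^2$, $\widehat L=I$ and $\lambda=\epsilon/2$.

- **Setup 2 (dependent links).** Take $N=T^6$ and $\lambda=A_*\epsilon$. The network is a star with $T^2$ leaves together with a maximum matching of the other vertices. It is labeled uniformly at random, independently of the sample.

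- **Setup 3 (network dependent on the sample).** Take $N=\lceil T^{\log T}\rceil$ and $\lambda=A_*\epsilon$. Draw an Erdős–Rényi graph $\mathcal G$ with edge probability $\epsilon/N$, independently of the sample. List its vertices starting with one of maximum degree, followed by that vertex's neighbors. List the assets starting with a uniformly chosen $h$, followed by the others in decreasing order of $|\widehat r_{hj}|$. Match the two lists, and let $\widehat L$ be the image of $\mathcal G$.

- **Setup 4 (dimension too large for the tails).** Take $\log N\sim T^{1/4}$, $\widehat L=I$, $q=1/2$ and $\lambda=T^{-1/8}$. The $u_{it}$ are independent and symmetric with $P(|u_{it}|>x)=\exp(-x^{2/5})$, and $f_t$ is uniform on $[-1,1]$.

- **Setup 5 (banding).** Place $N=T$ assets on a cycle of even length, and let $u_t$ be Gaussian with $\sigma_{ij}=4^{-\operatorname{dist}(i,j)}$. Take odd $k\to\infty$ with $k\epsilon\to0$. Independently for each $i$, with probability $1/N$, form $\widehat S_i$ from $S_i$ by replacing one of the two assets adjacent to $i$, chosen at random, with the antipode of $i$. Otherwise let $\widehat S_i=S_i$.

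**Proposition 1.** *Setups 1–4 satisfy the hypotheses of Theorem 1 of Ge et al. (2026) and violate its conclusion. Each omits exactly one of the four corrections in Section 1. Setup 5 satisfies the hypotheses of their Theorem 2 and violates its conclusion.*

## 6 Conclusion

Under Assumptions 1–3, the rate of Network-Guided Thresholding follows from one entrywise inequality and one estimate for the false links. The four corrections cannot simply be removed. We do not claim that they are the weakest possible ones. In particular, we have not determined the best exponent in Assumption 1(c).

## References

P. J. Bickel and E. Levina. Covariance regularization by thresholding. *The Annals of Statistics*, 36(6):2577–2604, 2008.

J. Bourgain. Bounded orthogonal systems and the $\Lambda(p)$-set problem. *Acta Mathematica*, 162:227–245, 1989.

W. Burstein, A. Iosevich, and B. Krause. Bourgain's $\Lambda(p)$ selection theorem: a greedy proof with polynomial failure bounds. arXiv:2609.12566, 2026.

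T. T. Cai and W. Liu. Adaptive thresholding for sparse covariance matrix estimation. *Journal of the American Statistical Association*, 106(494):672–684, 2011.

T. T. Cai and H. H. Zhou. Optimal rates of convergence for sparse covariance matrix estimation. *The Annals of Statistics*, 40(5):2389–2420, 2012.

R. Y. Chen, A. Gittens, and J. A. Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Information and Inference*, 1(1):2–20, 2012.

Yu. A. Davydov. Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications*, 13(4):691–696, 1968.

N. El Karoui. Operator norm consistent estimation of large-dimensional sparse covariance matrices. *The Annals of Statistics*, 36(6):2717–2756, 2008.

J. Fan, Y. Liao, and M. Mincheva. High-dimensional covariance matrix estimation in approximate factor models. *The Annals of Statistics*, 39(6):3320–3356, 2011.

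S. Ge, S. Li, O. Linton, W. Liu, and W. Su. Should we augment large covariance matrix estimation with auxiliary network information? Manuscript, version of February 16, 2026.

M. Krivelevich and B. Sudakov. The largest eigenvalue of sparse random graphs. *Combinatorics, Probability and Computing*, 12(1):61–72, 2003.

E. Levina and R. Vershynin. Partial estimation of covariance matrices. *Probability Theory and Related Fields*, 153:405–419, 2012.

F. Merlevède, M. Peligrad, and E. Rio. A Bernstein type inequality and moderate deviations for weakly dependent sequences. *Probability Theory and Related Fields*, 151:435–474, 2011.

A. J. Rothman, E. Levina, and J. Zhu. Generalized thresholding of large covariance matrices. *Journal of the American Statistical Association*, 104(485):177–186, 2009.

M. J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

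# Appendices

## A Proofs

Put $W=\widehat\Sigma-\Sigma$ and $\delta=\|W\|_{\max}$. Assumption 1(c) gives, for large $T$,

$$
\log N\le T^{\gamma/5},\qquad \epsilon(\log N)^2\le T^{-\eta},\qquad\text{where }\eta=(1-\gamma)/2>0. \tag{6}
$$

### A.1 Proof of Theorem 1

Lemma 1 is the deterministic inequality. Lemmas 2 and 3 supply the standard entrywise bound, which the earlier proof imports from Fan et al. (2011). Lemma 4 treats the false links.

**Lemma 1.** *If $\delta\le\underline c\min\{1/2,\tau/4\}$, then*

$$
\big\|\widehat\Sigma^{\mathcal T}-\Sigma\big\|\le 6\bar c\,c_0(\tau+\lambda^{1-q})+\delta(c_0+Q_N)+\|W\circ F\|.
$$

*Proof.* Every $\widehat\sigma_{ii}$ lies in $[\underline c/2,2\bar c]$, so $\tau_{ij}:=\tau\sqrt{\widehat\sigma_{ii}\widehat\sigma_{jj}}$ lies in $[2\delta,2\bar c\tau]$.

Suppose $\widehat L_{ij}=0$. If $|\sigma_{ij}|\le\tau_{ij}/2$, then $|\widehat r_{ij}|\le\tau$ and the entry is estimated by zero. Otherwise its error is at most $\tau_{ij}+\delta\le3\tau_{ij}/2$. In both cases the error is at most $3\min\{|\sigma_{ij}|,\tau_{ij}\}$.

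If $\widehat L_{ij}=1$, the error is $W_{ij}$, and either $F_{ij}=1$ or $|r_{ij}|>\lambda-\nu$. Hence, for all $i,j$,

$$
\big|(\widehat\Sigma^{\mathcal T}-\Sigma-W\circ F)_{ij}\big|\le6\bar c\min\{|r_{ij}|,\tau\}+\delta\,I_{\{|r_{ij}|>\lambda-\nu\}}.
$$

Now sum over $j$. By (2), the minima sum to at most $c_0\tau+c_0\lambda^{1-q}$, and the indicators to at most $c_0+Q_N$. $\square$

We quote two scalar inequalities. The first is that of Davydov (1968): if $X$ and $Y$ generate $\sigma$-fields with strong mixing coefficient $a$, then $|\operatorname{Cov}(X,Y)|\le Ca^{1/3}\|X\|_3\|Y\|_3$.

The second is Theorem 1 and Remark 1 of Merlevède et al. (2011). Let $\xi_t$ be centered, with mixing coefficients as in Assumption 1(a) and with $P(|\xi_t|>x)\le\exp(1-x^{\phi_4/3})$ for all $x>0$. Then, for $T\ge4$ and $x>1$,

$$
P\Big(\Big|\sum_{t\le T}\xi_t\Big|\ge x\Big)\le
Te^{-x^\gamma/C}+\exp\Big(-\frac{x^2}{C(1+TV)}\Big)
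+\exp\Big(-\frac{x^2}{CT}\exp\frac{x^{\gamma(1-\gamma)}}{C(\log x)^\gamma}\Big). \tag{7}
$$

Here $C$ depends only on $\phi_1,\phi_2,\phi_4$. The quantity $V$ is the supremum over $t$ and $n\ge1$ of $\operatorname{Var}(\xi_t^{(n)})+2\sum_{s>t}|\operatorname{Cov}(\xi_t^{(n)},\xi_s^{(n)})|$, where $\xi_t^{(n)}$ is $\xi_t$ clipped to $[-n,n]$.

**Lemma 2.** *Let $X_t$ be a centered function of $(u_t,f_t)$, the same for all $t$. Suppose $\|X_t\|_3\le C_0$ and $\|X_t\|_s\le C_0\sqrt{\log N}\,s^{3/\phi_4}$ for all $s\ge1$. Then $P(|T^{-1}\sum_tX_t|>A\epsilon)\le N^{-4}$ for $T\ge T_0$, where $A$ and $T_0$ depend on the function only through $C_0$.*

*Proof.* Put $\xi_t=X_t/(eC_0\sqrt{\log N})$. The tail condition is trivial for $x<1$, and for $x\ge1$ it follows from Markov's inequality with exponent $x^{\phi_4/3}$. Davydov's inequality gives $V\le C/\log N$. Apply (7) with $x=A\sqrt T/(eC_0)$. The middle term is at most $N^{-5}$ for large $A$. By (6), so are the other two for large $T$. $\square$

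Let $z_t=(1,(f_t-Ef_t)^{\intercal})^{\intercal}$, $G=T^{-1}\sum_tz_tz_t^{\intercal}$ and $w_i=T^{-1}\sum_tz_tu_{it}$. The least squares formula gives $W=\widetilde W-\Pi$, where

$$
\widetilde W_{ij}=\frac1T\sum_t(u_{it}u_{jt}-\sigma_{ij}),\qquad \Pi_{ij}=w_i^{\intercal}G^{-1}w_j.
$$

**Lemma 3.** *Under Assumptions 1–2 there is a constant $A_0$ such that, w.h.p., $\|\Pi\|_{\max}\le T^{-1/2}$ and $\delta\le A_0\epsilon$.*

*Proof.* The tail condition gives $\|u_{it}\|_s\le Cs^{1/\phi_4}$. Lemma 2 and a union bound therefore give $\|\widetilde W\|_{\max}\le A\epsilon$ w.h.p. It remains to bound $\Pi$.

By Davydov's inequality, $E\|G-EG\|_F^2\le C(K+1)^2/T\to0$. Since $EG=\operatorname{diag}(1,\operatorname{Cov}(f_t))$, we have $\|G^{-1}\|\le C$ w.h.p.

Also, w.h.p. every $|z_{lt}|$ is at most $b=(\log T)^{2/\phi_5}$. Lemma 2, applied to the centered variables $b^{-1}z_{lt}I_{\{|z_{lt}|\le b\}}u_{it}$, shows that w.h.p. every coordinate of every $w_i$ is at most $Cb\epsilon$ in absolute value. Thus $\|\Pi\|_{\max}\le C(K+1)b^2\epsilon^2$. This is $o(T^{-1/2})$, because $(K+1)\log N=O(T^{7/20})$ by Assumption 2 and (6). $\square$

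**Lemma 4.** *Under Assumptions 1–3, $\|W\circ F\|=O_P(\epsilon+\sqrt{\varrho_T})$.*

*Proof.* Let $p=C\varrho_{0T}$ be the bound in (4), and put $d=Np$. Then $\epsilon d=C\varrho_T\to0$. Let $J_i=\{j:F_{ij}=1\}$ and $\Delta=\max_i|J_i|$. Row sums and a union bound give

$$
\|W\circ F\|\le\delta\Delta,\qquad P(\Delta\ge m)\le Nd^m/m!. \tag{8}
$$

*Step 1: degrees.* Suppose $d\ge\epsilon(\log N)^2$. Take $m=\lceil e^2d+2\log N\rceil$, so that the probability in (8) is at most $Ne^{-m}\le1/N$. Then

$$
\|W\circ F\|=O_P(\epsilon d+\epsilon\log N)=O_P(\sqrt{\epsilon d}),
$$

as required.

Otherwise $d\le T^{-\eta}$ by (6). Taking $m=\lceil2\log N/(\eta\log T)\rceil$ in (8) shows that, w.h.p.,

$$
\Delta\le\frac{2\log N}{\eta\log T}\le\log N. \tag{9}
$$

If $\log N=O(\log T)$, then $\Delta=O_P(1)$ and **the proof is complete**. In the remaining case, $d\le T^{-\eta}$ and $F$ is independent of the sample.

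*Step 2: reduction to rows.* The expected number of cycles in $F$ is at most $\sum_{\ell\ge3}d^\ell\to0$, so $F$ is a forest w.h.p. Root each tree and write $W\circ F=Y+Y^{\intercal}$, where $Y$ holds the parent-to-child entries. The rows of $Y$ have disjoint supports, so $\|Y\|$ is their largest Euclidean norm. By (9) and Lemma 3, w.h.p.

$$
\|W\circ F\|\le2\max_i\big\|(W_{ij})_{j\in J_i}\big\|
\le2\max_i\big\|(\widetilde W_{ij})_{j\in J_i}\big\|+2\epsilon. \tag{10}
$$

The middle expression is at most $2\delta\sqrt\Delta$, which gives the bound without Assumption 3(d) stated after Theorem 1.

*Step 3: fourth moments.* Write $u=u_t$ and $\mu_{jkln}=E(u_ju_ku_lu_n)$. For every unit vector $v$,

$$
|E(u_ju_ku_l\,v^{\intercal}u)|\le\sqrt{\bar c}\,\|u_ju_ku_l\|_2\le C.
$$

Hence $\sum_n\mu_{jkln}^2\le C$. Let $Z_i$ be the sum of $\mu_{jkln}^2$ over $j,k,l,n\in J_i$ with $n\notin\{j,k,l\}$. By independence of the links,

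$$
E\sum_iZ_i\le CNp\sum_{j,k,l}p^{|\{j,k,l\}|}\le Cd\,(d+3d^2+d^3)\to0.
$$

So $\max_iZ_i\le1$ w.h.p. Condition on any $F$ with this property and (9). The law of the sample is unchanged.

For a unit vector $v$ supported on $J_i$, expand $E(v^{\intercal}u)^4$. The terms whose indices can be matched in two equal pairs contribute at most $3\max_jEu_j^4$. In every other term some index occurs exactly once. By Cauchy–Schwarz, these terms contribute at most $(4Z_i)^{1/2}$. Therefore $\|v^{\intercal}u\|_4\le C$.

*Step 4: a net.* For such a $v$, put $X_t=\sum_jv_j(u_{it}u_{jt}-\sigma_{ij})$. Hölder's and Minkowski's inequalities give

$$
\|X_t\|_3\le2\|u_{it}\|_{12}\|v^{\intercal}u_t\|_4\le C,\qquad
\|X_t\|_s\le C\sqrt{|J_i|}\,s^{2/\phi_4}.
$$

Since $|J_i|\le\log N$, Lemma 2 applies.

The unit sphere of $\mathbb R^{J_i}$ has a $1/2$-net with at most $5^{|J_i|}\le N^2$ points. The norm of any vector is at most twice its largest inner product with a point of this net. A union bound over all rows and net points shows that $\max_i\|(\widetilde W_{ij})_{j\in J_i}\|\le2A\epsilon$ with conditional probability at least $1-1/N$. Now use (10). $\square$

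*Proof of Theorem 1.* Take $A_*=4A_0/\underline c$. By Lemma 3, the hypothesis of Lemma 1 holds w.h.p. Insert $\tau\le\lambda^{1-q}+A_*\epsilon$, $\delta\le A_0\epsilon$, $Q_N=O(c_0)$ and Lemma 4 into Lemma 1, and recall that $c_0\ge1$. $\square$

### A.2 Proof of Theorem 2

Let $M_{ij}=I_{\{j\in S_i,\ i\in S_j\}}$, and let $\mathbf 1$ be the matrix of ones. Then

$$
\widehat\Sigma^{\mathcal B}-\Sigma
=W\circ\widehat M-\Sigma\circ(\mathbf 1-M)\circ(\mathbf 1-\widehat M)-\Sigma\circ M\circ(\mathbf 1-\widehat M).
$$

The absolute row sums of the first matrix are at most $k\delta=O_P(k\epsilon)$. By (3), those of the second are at most $\bar c(b_0k^{-\alpha}+b_1)$. By (5), the expected squared Frobenius norm of the third is at most $C\varrho_{1T}\|\Sigma\|_F^2\le CN\varrho_{1T}$. Markov's inequality finishes the proof. $\square$

## B Proof of Proposition 1

The mixing, tail, eigenvalue and factor conditions of Ge et al. are immediate in every setup, with $\phi_2=1$. So is their growth condition in the Gaussian setups. In Setups 1–4 there are no false negatives and $Q_N=0$.

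Their remaining condition concerns the residuals. It asks that w.h.p. $\max_i\Pi_{ii}\le Ca_T^2$ and $\max_{i,t}|z_t^{\intercal}G^{-1}w_i|\le C$, with $a_T=O(\lambda)$ for thresholding. In the Gaussian setups it holds with $a_T=\epsilon$, because $T\Pi_{ii}\sim\chi^2_2$ and $\max_t\|z_t\|=O_P(\sqrt{\log T})$.

In Setups 1–3, fix an asset $h$. By rotation invariance, the $\widehat r_{hj}$, $j\ne h$, are independent, with density proportional to $(1-x^2)^{(T-5)/2}$. Integrating this density over $[\epsilon/2,\epsilon/2+T^{-1/2}]$ gives $P(|\widehat r_{hj}|>\epsilon/2)\ge N^{-1/8-o(1)}$. Hence

$$
\#\{j\ne h:|\widehat r_{hj}|>\epsilon/2\}\ge N^{3/4}\quad\text{w.h.p.} \tag{11}
$$

Since $\widehat\sigma_{ii}\to1$ uniformly in probability, the error is w.h.p. at least half the Euclidean norm of the retained off-diagonal correlations in row $h$.

*Setup 1.* By (11), the error is w.h.p. at least $N^{3/8}\epsilon/4\to\infty$, while (1) tends to zero. The same divergence occurs for every smaller $\lambda$, including $\lambda=\epsilon^{1/(1-q)}$ with $q>0$.

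*Setup 2.* The graph has between $N/2$ and $N$ edges. Each link therefore has a common probability $p\in[1/(N-1),2/(N-1)]$, so $\varrho_T=O(\epsilon)$ and (1) tends to zero. In the row of the star's center, the squared retained correlations have sum at least $(1+o_P(1))T$, by Chebyshev's inequality. The error thus diverges.

Two links at a common vertex occur together with probability at most $T^4/\{N(N-1)(N-2)\}\le p^2$. So even nonpositive correlation within rows, which suffices for the variance calculation of Ge et al., does not rescue the theorem.

*Setup 3.* By exchangeability, the list of assets is a uniform permutation, independent of $\mathcal G$. Hence $\widehat L$ is again an Erdős–Rényi graph, with mutually independent links. We have $\varrho_T=\epsilon^2$, so (1) is of order $\epsilon$.

Put $m=\lfloor\log N/(2\log T)\rfloor$ and $p=\epsilon/N$, and split the vertices of $\mathcal G$ into two halves. Each vertex in the first half independently has at least $m$ neighbors in the second with probability at least

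$$
\binom{\lceil N/2\rceil}{m}p^m(1-p)^N\ge\tfrac12\Big(\frac{\epsilon}{2m}\Big)^m\ge\tfrac12T^{-m}\ge\tfrac12N^{-1/2}.
$$

So w.h.p. the maximum degree is at least $m$, and row $h$ retains its $m$ largest off-diagonal correlations. By (11), the error is w.h.p. at least $\epsilon\sqrt m/4$, and $m\to\infty$.

*Setup 4.* For $q=1/2$, their growth condition reads $\epsilon^2=o(T^{-1+3/(6-\gamma)})$. It holds because $\epsilon^2\sim T^{-3/4}$.

W.h.p., $\max_{i,t}|u_{it}|\asymp T^{5/8}$. Truncating at this order and applying Bernstein's inequality for independent bounded variables gives, w.h.p.,

$$
\max_i\|w_i\|\le C\big(\epsilon+T^{5/8}\log N/T\big)\le CT^{-1/8}.
$$

The residual condition therefore holds with $a_T=\lambda$, and (1) tends to zero. However, w.h.p.

$$
\max_i\widehat\sigma_{ii}\ge\max_{i,t}u_{it}^2/T-\max_i\Pi_{ii}\ge cT^{1/4},
$$

so the error diverges.

*Setup 5.* The eigenvalues of $\Sigma$ lie in $[1/3,5/3]$. Condition (3) holds with constant $b_0$ and, since the neighbor relation is symmetric, with any positive $b_1\to0$. We may take $\varrho_{1T}=1/N$, so the bound of Ge et al. tends to zero. With probability at least $1-1/e$, some $\widehat S_i$ differs from $S_i$. An entry equal to $1/4$ is then estimated by zero, and the error is at least $1/4$. $\square$
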